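# Convergence of Kernel Fisher–Rao Flow via Sobolev Regularized MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Fisher–Rao flow (KFRFlow) is a gradient-free particle system designed to carry a prior sample to the posterior in unit time. Whether it converges to the posterior has been open. We prove that it does, at the Monte Carlo rate and in both continuous and discrete time, for smooth models on compact manifolds and sufficiently smooth Matérn kernels. The proof uses the Sobolev regularized maximum mean discrepancy as a Lyapunov function. It also shows that the equally weighted output reproduces importance sampling on the initial particles, to any polynomial order if the kernel is smooth enough. This gives the exact first-order bias and asymptotic variance. On $\mathbb R^d$, we prove a polynomial rate for a variant of the flow.

## 1 Introduction

A sample from a prior $\pi_0$ can be turned into an approximation of a posterior $\pi_1\propto e^h\pi_0$ by reweighting its points or by moving them. Reweighting is well understood, including its deterioration in high dimension [1]. Moving the points keeps the weights equal [2, 3], and experiments suggest that it can scale better [4]. Its theory is less developed, because the velocity must be estimated from the particles that it moves.

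We study KFRFlow, introduced by Maurais and Marzouk [5] and, as the basic case of *kernel mean embedding dynamics*, by Wang and Nüsken [6]; see [7] for a recent extension. It needs only evaluations of $h$ and one linear solve per step, with a ridge parameter $\lambda$. To our knowledge, no convergence theorem towards the posterior is available for the $N$-particle system. Generic stability estimates multiply both the sampling error and the bias by the exponential of a power of $1/\lambda$, so they do not allow $\lambda\to0$.

Our starting point is the analysis of Sobolev descent [8] by Tian, Sriperumbudur, Gretton and Chen [9]. There, a gradient penalty on the witness function makes the mean embedding follow a prescribed linear equation, up to a residual. KFRFlow has the same structure, with Bayes' rule as the prescribed evolution. We show that its residual is stable, uniformly in $\lambda$, when errors are measured in the Sobolev regularized MMD (SrMMD) itself.

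**Contributions.** Section 3 gives this stability estimate. Section 4 proves convergence, the equivalence with importance sampling, and a central limit theorem. The posterior may be multimodal, and nothing is assumed about the particle trajectory. Section 5 treats $\mathbb R^d$, where we obtain only a weaker rate for a variant of the algorithm.

**Notations.** We write $F(f)$ for the action of a measure or distribution $F$ on a function $f$. On a compact manifold, $dx$ is the normalized volume. For a fixed bandwidth $\ell>0$, let $J=(1-\ell^2\Delta)^{1/2}$, and let $\|f\|_r=\|J^rf\|_{L^2}$ be the norm of $H^r$, $r\in\mathbb R$. Constants $C$ may depend on the model, the kernel and $r$. They never depend on $N$, $\lambda\in(0,1]$, time, the step size or the particles.

## 2 Background & Related Work

### 2.1 Fisher–Rao flow

Sections 2–4 use the following setting.

**Assumption 1 (Model).** $\mathcal X$ is a compact connected $d$-dimensional Riemannian manifold without boundary. The prior density $p_0>0$ and the log-likelihood $h$ are smooth.

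**Assumption 2 (Kernel).** $k$ is the integral kernel of $\Lambda^{-1}$, where $\Lambda=J^m$ and $m\ge2d+9$.

This is the Matérn kernel [10] with RKHS $H^{m/2}$. Tori, spheres and rotation groups are covered.

Define the reweighting map $\Phi_t(\mu)=e^{th}\mu/\mu(e^{th})$, and let $\pi_t=\Phi_t(\pi_0)$ have density $p_t$. Then $\frac{d}{dt}\pi_t(f)=\mathrm{Cov}_{\pi_t}(h,f)$. The Poisson equation
$$\pi_t(\nabla\phi_t^*\cdot\nabla f)=\mathrm{Cov}_{\pi_t}(h,f)\quad\text{for all }f \tag{1}$$
determines $\phi_t^*$ up to a constant. We fix the constant so that $\alpha_t^*:=\Lambda\phi_t^*/p_t$ satisfies $\int\alpha_t^*dx=0$. By elliptic regularity, both functions are smooth in $(t,x)$. The flow $\Psi_t$ of $\nabla\phi_t^*$ pushes $\pi_0$ to $\pi_t$, as in Moser's construction [11].

### 2.2 Kernel Fisher–Rao flow

**Definition 2.1 (KFRFlow [5, 6]).** For $\mu=\frac1N\sum_i\delta_{x^i}$, set
$$M_{ij}=\mu\big(\nabla k(x^i,\cdot)\cdot\nabla k(x^j,\cdot)\big),\qquad c_i=\mathrm{Cov}_\mu\big(h,k(x^i,\cdot)\big),$$
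$$a=(M+N\lambda I)^{-1}c,\qquad \phi_\mu=\textstyle\sum_i a_ik(x^i,\cdot).$$
For a step size $\gamma$ with $1/\gamma\in\mathbb N$, the particles evolve on the grid $\{0,\gamma,\dots,1\}$ by
$$x^i_{t+\gamma}=\exp_{x_t^i}\big(\gamma\nabla\phi_{\mu_t}(x_t^i)\big),\qquad \mu_t=\tfrac1N\textstyle\sum_i\delta_{x_t^i}.$$
On a torus this is forward Euler. By $\gamma=0$ we mean the ODE $\dot x_t^i=\nabla\phi_{\mu_t}(x_t^i)$.

**Well-posedness.** The vector field is $C^1$ on the compact space $\mathcal X^N$. The ODE therefore has a unique global solution, and the discrete scheme converges to it as $\gamma\to0$.

**Convergence.** The closest results we know concern other algorithms.

| Work | Algorithm | What is controlled |
|---|---|---|
| [12] | Diffusion-map Poisson solver | One solve, from i.i.d. points |
| [13] | Diffusion-map feedback particle filter | Distance to its mean-field limit, at fixed bandwidth and up to a stopping time |
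| [14] | Transport ensemble filters | Distance to their mean-field limits |
| [9] | SrMMD descent | Distance to the target, at a logarithmic rate in $N$, under a source condition along the trajectory |
| This paper | KFRFlow | Distance to the posterior, at rate $N^{-1/2}$ |

Pathiraja and Stannat [13] list the joint limit of many particles and vanishing regularization as an open question for their filter. Reich's ensemble transform [15] also converts weights into displacements, and matches the importance sampling mean by construction.

## 3 Sobolev Regularized MMD along the Flow

The failure of the particles to follow Bayes' rule is measured by the residual
$$R_\mu(f)=\mu(\nabla\phi_\mu\cdot\nabla f)-\mathrm{Cov}_\mu(h,f).$$
The potential $\phi_\mu$ minimizes $\mu(|\nabla f|^2)+\lambda\|f\|^2_{k_\mu}-2\mathrm{Cov}_\mu(h,f)$ over the RKHS of $k_\mu(x,y)=\int k(x,z)k(z,y)\,d\mu(z)$. It is thus a Sobolev regularized witness for a kernel that moves with the particles. The population kernel $k_{\pi_t}$ has squared norm $\int(\Lambda f)^2/p_t\,dx$, which suggests the following metric.

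**Definition 3.1 (SrMMD along the path, after [8, 9]).** On $H^m$, let $A_t=P_t+Q_t$, where
$$P_t(f,g)=\pi_t(\nabla f\cdot\nabla g),\qquad Q_t(f,g)=\lambda\int\frac{\Lambda f\,\Lambda g}{p_t}\,dx .$$
For $F\in H^{-m}$, set $\mathcal S_t(F)=\sup\{F(f):A_t(f,f)\le1\}$. The *witness* of $F$ is the function $u$ with $A_t(u,\cdot)=F$.

Put
$$\varepsilon=\lambda^{1/(2m-2)},\qquad n=\tfrac{m-1}2,\qquad \|f\|_W^2=\|f\|_0^2+\varepsilon^{2n}\|f\|_n^2 .$$
Here $\varepsilon$ is the spatial resolution of the method. The dual norm $\|\cdot\|_{W^*}$ is an $L^2$ norm after smoothing at that scale.

**Proposition 3.2 (Stability).** *Under Assumptions 1–2 there is $c_0>0$ with the following property. Let $\mu$ be any empirical measure, let $\zeta=\mu-\pi_t$ have witness $u$, and set $E=\mathcal S_t(\zeta)$ and $\sigma=\|\zeta\|_{W^*}$. If $\sigma\le c_0\varepsilon^{d/2}$, then*
$$\|\nabla\phi_\mu-\nabla\phi_t^*\|_{L^2(\mu)}+\mathcal S_t(R_\mu)\le C(\sigma+\lambda), \tag{2}$$
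$$|R_\mu(u)|\le CE\big(E+\lambda+\varepsilon^{-d/2}\sigma^2\big). \tag{3}$$

The proof is in Appendix A.1.

**Remark 3.3 (The cancellation).** The quantity $\sigma$ can be of order $E/\varepsilon$ or more, so (2) alone permits growth by $e^{C/\varepsilon}$. The flow has no diffusion or contraction to absorb this. By (3), the leading part of the residual is nearly orthogonal to the error in the SrMMD inner product. Commutator estimates of this kind are familiar from modulated energies [16] and MMD flows [17]. Absorbing the quadratic term by high-order accuracy follows the analysis of vortex methods [18].

## 4 Convergence of Kernel Fisher–Rao Flow

Let $\nu_t=\Phi_t(\mu_0)$ be the self-normalized importance sampling estimator on the initial particles, and let $\delta=\|\mu_0-\pi_0\|_{-(d+3)/2}$.

**Theorem 4.1 (Convergence in continuous and discrete time).** *Under Assumptions 1–2 there is $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $\max(\delta,\gamma)\le\varepsilon^{3d+10}$. For $2d+8\le r\le m$ and all times $t\le1$ of the scheme,*
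$$\|\mu_t-\nu_t\|_{-r}\le C\big(\lambda+\gamma+\varepsilon^{r-2d-8}\delta\big),\qquad \|\mu_t-\pi_t\|_{-r}\le C(\lambda+\gamma+\delta). \tag{4}$$
*Moreover, the particles follow the exact transport:*
$$D_t:=\Big(\frac1N\sum_i\mathrm{dist}\big(x_t^i,\Psi_t(x_0^i)\big)^2\Big)^{1/2}\le C\varepsilon^{-3d/2-5}(\lambda+\gamma+\delta). \tag{5}$$

The proof is in Appendix A.2. The statement is deterministic. If $m\ge4d+16$, the choice $r=m/2$ bounds the MMD of $k$ itself.

For i.i.d. initialization, $\mathbb E\delta^2\le C/N$. Take $\lambda=N^{-q}$ with $0<q<\frac{m-1}{3d+10}$, and $\gamma\le\lambda$. Then
$$\|\mu_1-\nu_1\|_{-m}=O_P\Big(N^{-q}+N^{-\frac12-q\frac{m-2d-8}{2m-2}}\Big).$$
For large $m$, both exponents can be made as large as desired. The flow therefore reproduces the realized error of importance sampling, sample by sample.

**Theorem 4.2 (Bias and variance).** *Suppose Assumptions 1–2 hold and the $x_0^i$ are i.i.d. from $\pi_0$. As $N\to\infty$, let $\lambda\to0$, $N\lambda^{(3d+10)/(m-1)}\to\infty$ and $\gamma=o(N^{-1/2})$. For $f\in H^{2d+9}$, put*
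$$f_t=\frac{p_1}{p_t}\big(f-\pi_1(f)\big),\qquad \beta(f)=\int_0^1\!\!\int f_t\,\Lambda\alpha_t^*\,dx\,dt .$$
*Then*
$$\mu_1(f)-\pi_1(f)=\frac1N\sum_if_0(x_0^i)-\lambda\beta(f)+o_P\big(\lambda+N^{-1/2}\big).$$
*In particular, if $\sqrt N\lambda\to c\in[0,\infty)$, then*
$$\sqrt N\big(\mu_1(f)-\pi_1(f)\big)\Rightarrow\mathcal N\big(-c\beta(f),\,\pi_0(f_0^2)\big).$$

The proof is in Appendix A.3. The choices $\lambda=N^{-1/2}$ and $\lambda=N^{-2/3}$ are always admissible.

**Remark 4.3 (Sharpness).** The variance is positive for nonconstant $f$, and the bias is present in general. For example, take $p_0=1$, an eigenfunction $-\Delta f=\kappa f$ with $\kappa>0$, and $h=sf$ for small $s\ne0$. Then $\phi_t^*=sf/\kappa+O(s^2)$, so $\beta(f)=s\|f\|_m^2/\kappa+O(s^2)\ne0$.

**Remark 4.4 (Dimension).** The variance is that of importance sampling, for every admissible kernel. On $\mathbb T^d$, take $p_0=1$, $h=\sum_jh_1(x_j)$ and $f=f(x_1)$, with $h_1$ and $f$ nonconstant. The variance is its one-dimensional value times $\big(\int e^{2h_1}/(\int e^{h_1})^2\big)^{d-1}$, which grows exponentially. In this regime, equal weights do not remove the curse of dimensionality.

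**Remark 4.5 (Beyond Monte Carlo).** On $\mathbb T^d$ with $p_0=1$, start from a regular grid. Then $\|\mu_0-\pi_0\|_{-r}\le CN^{-r/d}$ for $r>d/2$. With $\varepsilon=N^{-1/(7d)}$ and $\gamma\le\lambda$, the first bound in (4) gives $\|\mu_1-\pi_1\|_{-m}=O(N^{-m/(7d)})$.

## 5 Sobolev Regularized Fisher–Rao Flow on $\mathbb R^d$

On $\mathbb R^d$ the density is not bounded below, and the proof of Proposition 3.2 fails. We can still treat the variant that uses the witness of [8, 9] with a fixed kernel.

Let $\pi_0=\mathcal N(0,I)$, and let $\mathcal H$ be the RKHS of the inverse multiquadric $k(x,y)=(1+|x-y|^2/4\ell^2)^{-d-1}$. Let $\mathcal D_\mu:\mathcal H\to L^2(\mu)^d$ be the gradient operator, and set $c_\mu=\int(h(x)-\mu(h))k(x,\cdot)\,d\mu(x)$. Consider
$$\dot x_t^i=\nabla\big[(\mathcal D_{\mu_t}^*\mathcal D_{\mu_t}+\lambda)^{-1}c_{\mu_t}\big](x_t^i). \tag{6}$$
This Poisson solver was proposed by Radhakrishnan and Meyn [19]. The vector field is smooth and bounded, so (6) is well posed.

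**Theorem 5.1.** *Suppose $h$ extends to a bounded holomorphic function on $\Omega=\{z\in\mathbb C^d:|\mathrm{Im}\,z|<\ell\}$. There are $C,\theta>0$, depending only on $d,\ell,h$, such that for all $N$, all $\lambda\in(0,1]$ and all initial configurations,*
$$\sup_{t\le1}\mathrm{MMD}(\mu_t,\pi_t)\le C\big(\mathrm{MMD}(\mu_0,\pi_0)+\sqrt\lambda\big)^\theta .$$

The proof, in Appendix A.4, is a log-Lipschitz argument in the manner of Yudovich [20]. It needs no relation between $\lambda$ and $N$.

## 6 Discussion

Under Assumptions 1–2, KFRFlow is consistent and acts as a high-order, equal-weight implementation of importance sampling. The result needs a fixed bandwidth, a smooth Matérn kernel and a polynomial lower bound on $\lambda$. We have not optimized these thresholds or tracked the dependence of the constants on $d$. The original algorithm on $\mathbb R^d$ remains open, as does the Monte Carlo rate for (6). Remark 4.4 is asymptotic, and does not exclude gains from a biased, strongly regularized flow at small $N$.

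# Supplementary Material

## A Proof of Main Results

**Additional notations.** Set
$$n_0=\tfrac{d+3}2,\qquad B=\sqrt\lambda\,\Lambda,\qquad Tf=\nabla\phi_t^*\cdot\nabla f,\qquad \|f\|_V^2=\|f\|_1^2+\lambda\|f\|_m^2 .$$
Then $H^{n_0}\subset C^1$, $m=2n+1$, $\sqrt\lambda=\varepsilon^{2n}$ and $n\ge2n_0+1=d+4$. We drop the index $t$ when it is fixed. For $\zeta=\mu-\pi$, let
$$G(f)=\mathrm{Cov}_\mu(h,f)-\mathrm{Cov}_\pi(h,f)=\zeta(hf)-\mu(h)\zeta(f)-\zeta(h)\pi(f).$$
Lemma B.1 gives $\mathcal S_t(G)\le C\mathcal S_t(\zeta)$ and $\|G\|_{W^*}\le C\|\zeta\|_{W^*}$.

### A.1 Proof of Proposition 3.2

**Step 1: Equations for the error.** Write $R=R_\mu\in H^{-n_0}$ and define $\alpha=-\lambda^{-1}\Lambda^{-1}R$. Since $R(k(x^i,\cdot))=(Ma-c)_i=-N\lambda a_i$, we have $\alpha(x^i)=Na_i$. Hence $\Lambda\phi_\mu=\alpha\mu$.

Put $\psi=\phi_\mu-\phi^*$ and $b=\sqrt\lambda(\alpha-\alpha^*)$. Both lie in $H^{m-n_0}\subset H^{n+1}$, which justifies the pairings below. By construction,
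$$B\psi=b\mu+\sqrt\lambda\,\alpha^*\zeta,\qquad R=-Bb-\lambda\Lambda\alpha^*. \tag{A.1}$$
By (1), $R(f)=\mu(\nabla\psi\cdot\nabla f)+\zeta(Tf)-G(f)$. Therefore
$$(Bb)(f)+\mu(\nabla\psi\cdot\nabla f)=F(f):=G(f)-\zeta(Tf)-\lambda\!\int\! f\,\Lambda\alpha^*dx. \tag{A.2}$$
Since $F(1)=0$, subtracting the mean of $f$ gives $|F(f)|\le C(\sigma+\lambda)\|\nabla f\|_W$.

**Step 2: Proof of (2).** Let
$$X=\|\nabla\psi\|_W+\|b\|_W,\qquad Y=\|\nabla\psi\|_0+\|b\|_0,\qquad \eta=\varepsilon^{-d/2}\sigma\le c_0 .$$
By Lemma B.1(a), $|\zeta(fg)|\le C\eta\|f\|_W\|g\|_W$. Test (A.2) with $\psi$, and use $(Bb)(\psi)=(B\psi)(b)$ and (A.1):
$$\mu(|\nabla\psi|^2+b^2)=F(\psi)-\sqrt\lambda\,\zeta(\alpha^*b)\le C(\sigma+\lambda)X. \tag{A.3}$$
Writing $\pi=\mu-\zeta$ and using $\min p>0$, we obtain
$$Y^2\le C(\sigma+\lambda)X+C\eta X^2 .$$

Next, test the first equation of (A.1) with $J(\psi-\int\psi)$, and test (A.2) with $J^{-1}b$. This yields
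$$\varepsilon^{2n}\big\|\psi-\textstyle\int\psi\big\|_{n+1}^2+\varepsilon^{2n}\|b\|_n^2\le C(Y+\eta X+\sigma+\lambda)X .$$
Add $Y^2$, absorb $CYX$ by Young's inequality, and insert the bound on $Y^2$. We get $X^2\le C\eta X^2+C(\sigma+\lambda)X$. For small $c_0$, this gives
$$\|\nabla\psi\|_W+\|b\|_W\le C(\sigma+\lambda). \tag{A.4}$$
Now (A.3) bounds the first term of (2). The second is bounded because (A.1) gives $\|R\|_{V^*}\le\|b\|_0+C\lambda$. Lemma B.1(a) also gives $\|\nabla\psi\|_\infty\le C$.

**Step 3: A dual function.** Define $z\in H^m$ by $A(z,\cdot)=Q(u,\cdot)$. Then $Q(z,1)=Q(u,1)=0$, and $A(z,z)\le A(u,u)$ by Cauchy–Schwarz. Lemma B.1(b) gives $\|u\|_V+\|z\|_V\le CE$.

Set $\omega=B(u-z)/p$, so that $\|\omega\|_0\le CE$. The identity $Q(u-z,\cdot)=P(z,\cdot)$ reads
$$B\omega=-\nabla\cdot(p\nabla z).$$
Thus $\varepsilon^{2n}\|\omega\|_{2n}=\|B\omega\|_{-1}\le CE$, and interpolation gives $\|\omega\|_W\le CE$.

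Moreover, $\lambda\Lambda(p^{-1}\Lambda u)=\zeta+\nabla\cdot(p\nabla u)\in H^{-n_0}$ and $u-z=B^{-1}(p\omega)$. Hence $u,z\in H^{m+1}$.

**Step 4: Proof of (3).** By the definition of $\omega$, $(Bb)(u)=(Bb)(z)+\pi(b\omega)$. Equations (A.2) and (A.1) give
$$(Bb)(z)=F(z)-P(\psi,z)-\zeta(\nabla\psi\cdot\nabla z),$$
$$\pi(b\omega)=(B\psi)(\omega)-\zeta\big(b\omega+\sqrt\lambda\,\alpha^*\omega\big).$$
Since $(B\psi)(\omega)=(B\omega)(\psi)=P(z,\psi)$, their sum is
$$(Bb)(u)=F(z)-\zeta\big(\nabla\psi\cdot\nabla z+b\omega+\sqrt\lambda\,\alpha^*\omega\big).$$
By (A.4), the last term has absolute value at most
$$CE\big(\eta(\sigma+\lambda)+\sqrt\lambda\,\sigma\big)\le CE\big(\lambda+\varepsilon^{-d/2}\sigma^2\big).$$
Also $|F(z)|\le|\zeta(Tz)|+CE(E+\lambda)$. Finally, Lemma B.2, the definition of $z$, and Lemma B.2 again give
$$\zeta(Tz)=A(u,Tz)=-A(Tu,z)+O(E^2)=-Q(u,Tu)+O(E^2)=O(E^2).$$
Since $|R(u)|\le|(Bb)(u)|+C\lambda E$, this proves (3). ∎

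### A.2 Proof of Theorem 4.1

Take $\gamma>0$. The case $\gamma=0$ follows by letting $\gamma\to0$ at fixed $N$ and $\lambda$. Let $\zeta_t=\mu_t-\pi_t$, and index the other quantities of A.1 likewise. Since $\lambda\le\varepsilon^{3d+10}$,
$$\rho:=\varepsilon^{-1-d/2}(\lambda+\gamma+\delta)\le3\varepsilon^{5d/2+9}.$$

**Step 1: Comparing the norms.** We have
$$\zeta_t(f)=\tfrac1N\textstyle\sum_i\big[f(x_t^i)-f(\Psi_t(x_0^i))\big]+\zeta_0(f\circ\Psi_t).$$
Together with Lemma B.1(b, c), this gives
$$\|\zeta_t\|_{-n_0}\le C(D_t+\delta),\qquad \sigma_t\le C\big(\varepsilon^{-d-4}E_t+D_t+\delta\big),\qquad E_0\le C\rho. \tag{A.5}$$

**Step 2: Induction.** Suppose $\sigma_s\le\varepsilon^{-d-9/2}\rho$ at all grid times $s<t$. For small $\varepsilon_0$, these times satisfy
$$\varepsilon^{-d/2}\sigma_s\le c_0,\qquad \varepsilon^{-d/2}\sigma_s^2\le3\rho,\qquad \gamma\sigma_s^2\le\rho^2 .$$
So Proposition 3.2 applies, and the velocities are bounded. Taylor expansion gives
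$$\mu_{s+\gamma}=\Phi_\gamma(\mu_s)+\gamma R_s+\gamma^2U_s',\qquad \zeta_{s+\gamma}=\zeta_s+\gamma(G_s+R_s+\gamma U_s). \tag{A.6}$$
Here $U_s$ and $U_s'$ vanish on constants, and $|U_s(f)|+|U_s'(f)|\le C\|f\|_{C^2}$. By Lemma B.1, $\mathcal S_s(\gamma U_s)\le C\rho$.

Expand the Hilbert norm and use (2) and (3):
$$\begin{aligned}\mathcal S_s(\zeta_{s+\gamma})^2&=E_s^2+2\gamma(G_s+R_s+\gamma U_s)(u_s)+\gamma^2\mathcal S_s(G_s+R_s+\gamma U_s)^2\\&\le E_s^2+C\gamma E_s(E_s+\rho)+C\gamma^2(E_s^2+\sigma_s^2+\rho^2).\end{aligned}$$
Since $|\log(p_{s+\gamma}/p_s)|\le C\gamma$, we have $\mathcal S_{s+\gamma}\le e^{C\gamma}\mathcal S_s$. Hence
$$E_{s+\gamma}^2\le(1+C\gamma)E_s^2+C\gamma\rho^2,$$
and $E_s\le C\rho$ for all $s\le t$.

One step of the scheme from a point $x$ differs from one step of the exact flow by at most $C\gamma|\nabla\psi_s(x)|+C\gamma^2$. The exact step is $e^{C\gamma}$-Lipschitz. By (2) and then (A.5),
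$$D_{s+\gamma}\le e^{C\gamma}D_s+C\gamma(\sigma_s+\lambda+\gamma)\le(1+C\gamma)D_s+C\gamma\varepsilon^{-d-4}\rho .$$
Since $D_0=0$, we conclude that
$$D_t+\sigma_t+\|\zeta_t\|_{-n_0}\le C\varepsilon^{-d-4}\rho. \tag{A.7}$$
This closes the induction once $C\sqrt{\varepsilon_0}\le1$, and proves (5).

**Step 3: The residual in weak norms.** By (A.4) and (A.7), $\|Bb_s\|_{-m}\le C\varepsilon^{m-1}\varepsilon^{-d-4}\rho$. By (A.2), (2) and (A.7), $\|Bb_s\|_{-n_0-1}\le C\varepsilon^{-d-4}\rho$. Interpolation gives
$$\|Bb_s\|_{-r}\le C\varepsilon^{r-n_0-1}\varepsilon^{-d-4}\rho\le C\varepsilon^{r-2d-8}(\lambda+\gamma+\delta). \tag{A.8}$$

**Step 4: Telescoping.** For probability measures $\mu,\mu'$,
$$\Phi_\tau(\mu')(f)-\Phi_\tau(\mu)(f)=\frac{(\mu'-\mu)\big(e^{\tau h}(f-\Phi_\tau(\mu)(f))\big)}{\mu'(e^{\tau h})}. \tag{A.9}$$
Apply this with $\mu'=\mu_{s+\gamma}$, $\mu=\Phi_\gamma(\mu_s)$ and $\tau=t-s-\gamma$, and sum over $s<t$. By (A.6) and (A.1),
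$$\mu_t(f)-\nu_t(f)=-\gamma\sum_{s<t}\big(\lambda\Lambda\alpha_s^*+Bb_s-\gamma U_s'\big)(g_s), \tag{A.10}$$
where
$$g_s=\frac{e^{(t-s-\gamma)h}\big(f-\Phi_{t-s}(\mu_s)(f)\big)}{\mu_{s+\gamma}(e^{(t-s-\gamma)h})},\qquad \|g_s\|_r\le C\|f\|_r .$$
With (A.8), this proves the first bound in (4). The second follows because (A.9) gives $\|\nu_t-\pi_t\|_{-r}\le C\|\mu_0-\pi_0\|_{-r}\le C\delta$. ∎

### A.3 Proof of Theorem 4.2

Point evaluations are uniformly bounded on $H^{n_0}$, so independence gives $\mathbb E\delta^2\le C/N$. Since $N\varepsilon^{6d+20}\to\infty$, the hypotheses of Theorem 4.1 hold with probability tending to one.

On that event, take $t=1$ and $r=2d+9$ in (A.10). By (A.7), $\|\zeta_s\|_{-n_0}\le C\varepsilon$, and hence $\|g_s-f_s\|_\infty\le C\varepsilon\|f\|_r$. Using (A.8) and replacing the Riemann sum by an integral,
$$|\mu_1(f)-\nu_1(f)+\lambda\beta(f)|\le C\|f\|_r\big(\gamma+\varepsilon(\lambda+\delta)\big).$$
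This bound passes to $\gamma=0$, and it is $o_P(\lambda+N^{-1/2})$. Finally, since $\pi_0(f_0)=0$,
$$\nu_1(f)-\pi_1(f)=\frac{\mu_0(f_0)}{\mu_0(p_1/p_0)}=\mu_0(f_0)+O_P(N^{-1}).$$
The classical central limit theorem completes the proof. ∎

### A.4 Proof of Theorem 5.1

The Fourier transform of $k$ is a multiple of $|\xi|^{d/2+1}K_{d/2+1}(2\ell|\xi|)$, where $K$ is the modified Bessel function [21, Theorem 6.13]. Thus
$$1/\hat k(\xi)\asymp(1+|\xi|)^{-(d+1)/2}e^{2\ell|\xi|}\asymp\int_{|y|<\ell}e^{-2y\cdot\xi}dy .$$
By the Paley–Wiener theorem for tubes [22], $\mathcal H$ consists of the real functions with a holomorphic extension in $L^2(\Omega)$, with equivalent norms. So a bounded holomorphic $g$ that is real on $\mathbb R^d$ satisfies $\|gf\|_{\mathcal H}\le C\sup_\Omega|g|\,\|f\|_{\mathcal H}$.

Write $\|\cdot\|_*$ for the dual norm of $\mathcal H$, and $R$ for the residual of (6). Define
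$$\zeta_t=\mu_t-\pi_t,\qquad a_t=\exp\Big(-\int_0^t\zeta_s(h)ds\Big),\qquad \tilde\zeta_t=\mu_t-a_t\pi_t .$$
The factor $a_t$ is bounded, and differentiation gives
$$\tfrac d{dt}\tilde\zeta(f)=\tilde\zeta\big((h-\mu(h))f\big)+R(f). \tag{A.11}$$
Let $q_t=\sqrt\lambda+\max_{s\le t}\|\tilde\zeta_s\|_*$, which is at most a constant $C_0$. Let $L_t=1+\log(C_0/q_t)$. Fix $t$, and write $q=q_t$ and $L=L_t$.

**Step 1: Normalization.** Let $\chi$ be the indicator of the centered ball of radius $\sqrt{8L}$, convolved with $\mathcal N(0,I)$. Then
$$0\le\chi\le1,\qquad \|\chi\|_{\mathcal H}\le CL^{d/4},\qquad \pi_s(1-\chi)\le Ce^{-L}\le Cq .$$
For $s\le t$, we have
$$\mu_s(1-\chi)=1-a_s+a_s\pi_s(1-\chi)-\tilde\zeta_s(\chi),$$
$$\zeta_s(h)=\tilde\zeta_s(h\chi)+(a_s-1)\pi_s(h\chi)+\zeta_s(h(1-\chi)).$$
Hence $|\zeta_s(h)|\le C(|1-a_s|+qL^{d/4})$. Since $\dot a_s=-a_s\zeta_s(h)$, Grönwall's inequality gives
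$$|\zeta_t(h)|+|1-a_t|\le CqL^{d/4}. \tag{A.12}$$

**Step 2: A competing velocity.** Let $U$ be uniform on the centered ball of radius $\sqrt{L/2}$, and let $Y\sim\mathcal N(0,I)$ be independent of it. Let $\varsigma$ be the law of $U+Y/\sqrt2$. Its Lebesgue density has $L^2$ norm at most $CL^{-d/4}$, so $\|\varsigma\|_*\le CL^{-d/4}$. Moreover,
$$\frac{d\varsigma}{d\pi_0}(z)=2^{d/2}\,\mathbb E\exp\Big(|U|^2-\tfrac12(z-2U)\cdot(z-2U)\Big)$$
is bounded by $Ce^{L/2}$ on $\Omega$. By (A.12), the function
$$g=(h-\mu(h))\frac{d\pi}{d\pi_0}+\zeta(h)\frac{d\varsigma}{d\pi_0}$$
is holomorphic and bounded by $C$ on $\Omega$. It satisfies $\pi_0(g)=0$. The field
$$j(z)=\int_0^1\mathbb E\big[Yg(sz+\sqrt{1-s^2}\,Y)\big]\frac{ds}{\sqrt{1-s^2}}$$
is therefore also holomorphic and bounded by $C$.

This field equals $\int_0^\infty\nabla O_\tau g\,d\tau$, where $O_\tau$ is the Ornstein–Uhlenbeck semigroup. Hence $\pi_0(j\cdot\nabla f)=\pi_0(gf)$. So $v=j/(d\pi/d\pi_0)$ is holomorphic, is bounded by $C$, and satisfies
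$$\pi(v\cdot\nabla f)=\pi\big((h-\mu(h))f\big)+\zeta(h)\varsigma(f).$$

**Step 3: The residual.** For $\|f\|_{\mathcal H}\le1$, the last identity gives
$$\mu(v\cdot\nabla f)-\mathrm{Cov}_\mu(h,f)=\tilde\zeta(v\cdot\nabla f)-\tilde\zeta\big((h-\mu(h))f\big)+a_t\zeta(h)\varsigma(f).$$
The last two terms are $O(q)$, by the multiplier bound and (A.12).

For the first term, split $f=f_<+f_>$ at frequency $|\xi|=2L/\ell$. Then $\|\partial_if_<\|_{\mathcal H}\le2L/\ell$, and Cauchy–Schwarz gives $\|\nabla f_>\|_\infty\le Ce^{-L}$. Thus $|\tilde\zeta(v\cdot\nabla f)|\le CqL$, and $\|\mathcal D_\mu^*v-c_\mu\|_{\mathcal H}\le CqL$.

By the normal equations, the velocity in (6) minimizes $\|\mathcal D_\mu^*w-c_\mu\|_{\mathcal H}^2+\lambda\mu(|w|^2)$ over all fields $w$. Comparison with $v$ gives $\|R\|_*\le CqL+C\sqrt\lambda\le CqL$.

By (A.11), $\dot q_t\le Cq_tL_t$ almost everywhere. Hence $L_t\ge e^{-C}L_0$, which gives $q_t\le Cq_0^{\exp(-C)}$. By (A.12), $\mathrm{MMD}(\mu_t,\pi_t)\le Cq_tL_t^{d/4}\le C\sqrt{q_t}$, and the theorem follows. ∎

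## B Auxiliary Results

We use the following standard facts on compact manifolds [23, 24]. The first three apply to vector fields through local frames.

- Sobolev norms interpolate. If $a<j+d/2<b$ and $j+d/2=(1-\theta)a+\theta b$, then $\|f\|_{C^j}\le C\|f\|_a^{1-\theta}\|f\|_b^\theta$.
- $\|fg\|_n\le C(\|f\|_\infty\|g\|_n+\|f\|_n\|g\|_\infty)$.
- Multiplication by a smooth function and composition with a diffeomorphism are bounded on every $H^r$.
- $\|f-\int f\|_{r+1}\asymp\|\nabla f\|_r$ for $r\ge0$.
- $\Lambda$ is a pseudodifferential operator of order $m$, so $[\Lambda,T]:H^m\to L^2$ is bounded.

**Lemma B.1.** *Uniformly in $\lambda\in(0,1]$ and $t\in[0,1]$, the following hold.*

*(a) Multiplication by a fixed smooth function is bounded on $V$ and on $W$, and*
$$\|f\|_\infty\le C\varepsilon^{-d/2}\|f\|_W,\qquad \|fg\|_W\le C\varepsilon^{-d/2}\|f\|_W\|g\|_W,$$
$$\|f\|_W+\|\nabla f\|_W\le C\|f\|_V,\qquad \|f\|_{C^2}\le C\varepsilon^{-1-d/2}\|f\|_V .$$

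*(b) If $Q_t(f,1)=0$, then $\|f\|_V^2\le CA_t(f,f)$. If $F(1)=0$, then its witness $u$ satisfies $Q_t(u,1)=0$, and $\mathcal S_t(F)\asymp\|F\|_{V^*}$.*

*(c) $\|F\|_{V^*}\le\varepsilon^{1-n_0}\|F\|_{-n_0}$ and $\|F\|_{W^*}\le\sqrt2\,\varepsilon^{-d-4}\|F\|_{V^*}+\|F\|_{-n_0}$.*

*Proof.* Part (a) follows from the facts above, using $\|f\|_n\le\varepsilon^{-n}\|f\|_W$ and $\|f\|_m\le\varepsilon^{1-m}\|f\|_V$.

For (b), let $\bar f=\int f$. Since $\Lambda1=1$, the condition $Q_t(f,1)=0$ reads
$$\bar f\int p_t^{-1}=-\int(f-\bar f)\,\Lambda(p_t^{-1}).$$
Hence $\|f\|_1\le C\|\nabla f\|_0$, which gives the first claim. For a witness, $Q_t(u,1)=F(1)=0$, so
$$\mathcal S_t(F)^2=F(u)\le C\|F\|_{V^*}\mathcal S_t(F).$$
The reverse inequality follows from $A_t(f,f)\le C\|f\|_V^2$.

For (c), expand $F$ in eigenfunctions of $J$, with eigenvalues $\xi\ge1$. The norms of $V^*$, $W^*$ and $H^{-n_0}$ have weights
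$$\xi^{-1}\big(1+(\varepsilon\xi)^{4n}\big)^{-1/2},\qquad\big(1+(\varepsilon\xi)^{2n}\big)^{-1/2},\qquad\xi^{-n_0}.$$
The first is at most $\xi^{-1}(\varepsilon\xi)^{1-n_0}$, which proves the first bound.

Let $\xi_0=\varepsilon^{-n/(n-n_0)}$. For $\xi\ge\xi_0$, the second weight is at most the third. For $\xi\le\xi_0$, the ratio of the second to the first is at most $\sqrt2\,\xi_0^{1+n_0}$. Since $n\ge2n_0+1$, this is at most $\sqrt2\,\varepsilon^{-d-4}$. ∎

**Lemma B.2.** *For $f,g\in H^{m+1}$,*
$$|P(Tf,g)+P(f,Tg)|+|Q(Tf,g)+Q(f,Tg)|\le C\|f\|_V\|g\|_V .$$

*Proof.* For smooth $f$ and $g$,
$$\nabla Tf\cdot\nabla g+\nabla f\cdot\nabla Tg=T(\nabla f\cdot\nabla g)+2\nabla^2\phi^*(\nabla f,\nabla g),$$
$$\Lambda Tf\,\Lambda g+\Lambda f\,\Lambda Tg=T(\Lambda f\,\Lambda g)+[\Lambda,T]f\,\Lambda g+\Lambda f\,[\Lambda,T]g .$$
Integrate these against $p$ and $\lambda/p$ respectively, and move $T$ onto the smooth weight by parts. The results are bounded by $C\|f\|_1\|g\|_1$ and $C\lambda\|f\|_m\|g\|_m$. The general case follows by density. ∎
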